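\documentclass{amsart}
\usepackage{amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title[A Short Proof of the Cost Estimates for SGLD]{A Short Proof of the
Cost Estimates for Stochastic Gradient Langevin Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Stochastic Gradient Langevin Dynamics (SGLD) is the Euler--Maruyama (EM)
scheme with a drift estimated from mini-batches. Majka, Nagapetyan, Szpruch,
Wu and Zhuang estimated the cost of both methods at a given mean-square
accuracy, for finite-sum drifts that need not be gradients. We give a short,
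self-contained proof of their theorems under the same assumptions. We regard
the stationary diffusion as a perturbed SGLD trajectory and compare the Monte
Carlo estimator with an average of exact samples. One linear recursion then
replaces the five of the original proof, and no moment or variance bound for
either scheme is needed.
\end{abstract}

\maketitle

\section{Introduction}

Stochastic Gradient Langevin Dynamics (SGLD) \cite{WT} samples approximately
from the invariant measure of a diffusion whose drift is an average over $m$
data points. It differs from the Euler--Maruyama (EM) scheme in that each step
uses only $s$ of these points, chosen at random. Steps become cheaper, but the
added noise may force them to be shorter, so the two methods must be compared
at equal accuracy.

Building on \cite{truecost}, Majka, Nagapetyan, Szpruch, Wu and Zhuang
\cite{MNSWZ} made this comparison for Lipschitz, dissipative drifts and noise
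of size $m^{-1/2}$. Their main theorem states that SGLD approximates the
stationary mean of a Lipschitz function, with mean square error at most
$\eps^2$, at a cost of order
\[
\max\bigl(\eps^{-2}m^{-1},1\bigr)\,\log(\eps^{-1})\,
\max\Bigl(\eps^{-1},\,\eps^{-2}\frac{m-s}{ms}\Bigr)\,s .
\]
Their theorem for EM is the case $s=m$. The purpose of this paper is to prove
both results by a shorter argument, in which every source of error is
evaluated under the invariant measure $\pi$.

\subsection*{Comparison to \cite{MNSWZ}}

The proof in \cite{MNSWZ} is the only one we know for the theorem in this
generality. It goes from $\pi$ to the diffusion, then to the EM chain, and
then to the SGLD chain. Among its twelve auxiliary results are five separate
recursions: for the EM error, the EM variance, the second moment of SGLD, the
distance between the two chains, and the SGLD variance. Three changes reduce
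these to one.
\begin{itemize}
\item We start the diffusion from $\pi$. Convergence to equilibrium is then
part of the error recursion, and all local errors have the same law.
\item We insert this diffusion into the SGLD update, with the mini-batches
used by the chain. The subsampling error is then evaluated at a point with law
$\pi$. This removes the intermediate EM chain and the moment bound for SGLD.
\item We compare the whole estimator with the average over the coupled
diffusions, which are independent exact samples. This removes both variance
recursions.
\end{itemize}
What the two proofs still share is a Taylor expansion, the variance of a
sample drawn without replacement, and the expansion of a square. All three are
carried out below, and no result of \cite{MNSWZ} is used.

\subsection*{Comparison to other work}

The individual devices are known; our contribution is to combine them so that
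nothing else is required. Synchronous coupling with the stationary diffusion
is used by Durmus and Moulines \cite{DM} and by Dalalyan \cite{D}. The closest
earlier argument is that of Dalalyan and Karagulyan \cite[Theorem 5]{DK},
whose Wasserstein bound has the same form as our
Proposition~\ref{prop:error}. It concerns gradient drifts and assumes a bound
on the variance of the gradient noise along the chain, which for mini-batches
calls for a further estimate. Measuring the noise at a reference point instead
is familiar from stochastic gradient descent \cite{MB}, whose standard
one-step analysis we follow. Estimating the mean of the local error separately
from its mean square is Milstein's method \cite{MT}; see \cite{LZT} for a
time-uniform version.

For gradient drifts, Paulin and Whalley \cite{PaW} prove sharper bias bounds
by comparing SGLD with a stationary EM chain. They rely on the bound of
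Pedrotti and Whalley \cite{PeW} for the bias of that chain. Its proof uses the
spectral calculus of a self-adjoint generator, so it does not cover the
non-gradient drifts allowed here.

\subsection*{Paper structure}

Section~\ref{sec:main} gives the setting and the two cost theorems.
Section~\ref{sec:proofs} contains their complete proof.
Appendix~\ref{app:smooth}, which that proof does not use, shows that the
theorems also hold without any assumption on second derivatives.

\section{Main results}\label{sec:main}

\subsection{Preliminaries and assumptions}

Let $b_1,\dots,b_m:\R^d\to\R^d$ be given; in the notation of \cite{MNSWZ},
$b_i=b(\cdot,\xi_i)$ for the data point $\xi_i$. With $W$ a standard
$d$-dimensional Brownian motion, consider
\begin{equation}\label{eq:sde}
\mathrm{d}X_t=a(X_t)\dd t+\beta\dd W_t,\qquad
a=\frac1m\sum_{i=1}^m b_i,\qquad \beta=m^{-1/2}.
\end{equation}

\begin{assumption}[Lipschitz continuity]\label{ass:lip}
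For some $L>0$ and all $i,x,y$,
\[
|b_i(x)-b_i(y)|\le L|x-y|.
\]
\end{assumption}

\begin{assumption}[Dissipativity]\label{ass:diss}
For some $K>0$ and all $i,x,y$,
\[
\langle x-y,\,b_i(x)-b_i(y)\rangle\le -K|x-y|^2 .
\]
\end{assumption}

Both inequalities pass to any average of the $b_i$, and together they force
$K\le L$.

\begin{assumption}[Smoothness]\label{ass:smooth}
Each component $a_j$ of $a$ is twice differentiable, and its Hessian has
operator norm at most a constant $M_j$.
\end{assumption}

We use this only through Taylor's inequality: with $\nabla a$ the Jacobian
matrix and $M=\frac12(\sum_j M_j^2)^{1/2}$,
\begin{equation}\label{eq:taylor}
|a(x+z)-a(x)-\nabla a(x)z|\le M|z|^2 .
\end{equation}

\subsection{Numerical schemes}

Fix a batch size $1\le s\le m$ and a stepsize $h>0$, and put $t_k=kh$. Let
$S_0,S_1,\dots$ be uniformly distributed $s$-element subsets of
$\{1,\dots,m\}$ and let $Y_0$ be a square-integrable initial condition, all
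independent of each other and of $W$. The SGLD chain is
\begin{equation}\label{eq:sgld}
Y_{k+1}=Y_k+h\hat b_k(Y_k)+\beta(W_{t_{k+1}}-W_{t_k}),\qquad
\hat b_k=\frac1s\sum_{i\in S_k}b_i .
\end{equation}
For $s=m$ we have $\hat b_k=a$, and \eqref{eq:sgld} is the EM scheme. We write
\[
\rho=\frac{m-s}{ms},\qquad h_0=\min\Bigl(\frac12,\frac{K}{4L^2}\Bigr),\qquad
\|Z\|=\bigl(\E|Z|^2\bigr)^{1/2}.
\]

\subsection{Results on computational cost}

Let $f:\R^d\to\R$ have Lipschitz constant $L_f$, and let $\pi$ be the
invariant measure of \eqref{eq:sde}. From independent copies $Y^1,\dots,Y^N$
of the chain, $\pi(f)=\int f\dd\pi$ is estimated by
\[
\widehat\pi_{k,N}(f)=\frac1N\sum_{j=1}^N f(Y_k^j).
\]
As in \cite{MNSWZ}, the cost is $N\cdot t_k\cdot h^{-1}\cdot s=Nks$.

The constants implied by $\lesssim$ and by its two-sided version $\asymp$
depend only on $d,K,L,M,L_f$ and on upper bounds for $\|Y_0\|$ and
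\[
B=\Bigl(\frac1m\sum_{i=1}^m|b_i(0)|^2\Bigr)^{1/2}.
\]
In particular, they do not depend on $\eps,m,s,h,k$ or $N$. The constants of
\cite{MNSWZ} depend in the same way on the larger quantity $\max_i|b_i(0)|$;
see Corollary 4.10 there. When $s=m$, our proof uses only $|a(0)|\le B$ in
place of $B$. We take $0<\eps\le\frac12$, so that $\log(\eps^{-1})$ stays away
from zero.

The next two statements are Theorems 2.5 and 2.6 of \cite{MNSWZ}.

\begin{theorem}[Cost of EM]\label{thm:em}
Under Assumptions \ref{ass:lip}--\ref{ass:smooth}, and for $s=m$, there are
$N,h,k$ such that $\E|\widehat\pi_{k,N}(f)-\pi(f)|^2\le\eps^2$ and
\[
\mathrm{Cost}(\mathrm{EM})\asymp
\max\bigl(\eps^{-2}m^{-1},1\bigr)\log(\eps^{-1})\,\eps^{-1}m .
\]
The right-hand side is $\eps^{-3}\log(\eps^{-1})$ if $m<\eps^{-2}$, and
$m\eps^{-1}\log(\eps^{-1})$ otherwise.
\end{theorem}

\begin{theorem}[Cost of SGLD]\label{thm:sgld}
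Under Assumptions \ref{ass:lip}--\ref{ass:smooth}, and for every
$1\le s\le m$, there are $N,h,k$ such that
$\E|\widehat\pi_{k,N}(f)-\pi(f)|^2\le\eps^2$ and
\begin{equation}\label{eq:cost}
\mathrm{Cost}(\mathrm{SGLD})\asymp
\max\bigl(\eps^{-2}m^{-1},1\bigr)\log(\eps^{-1})
\max\bigl(\eps^{-1},\eps^{-2}\rho\bigr)\,s .
\end{equation}
That is,
\[
\mathrm{Cost}(\mathrm{SGLD})\asymp\log(\eps^{-1})\times
\begin{cases}
\eps^{-3}s/m, & m<\eps^{-2},\ \rho<\eps,\\
\eps^{-4}(m-s)/m^2, & m<\eps^{-2},\ \rho\ge\eps,\\
\eps^{-1}s, & m\ge\eps^{-2},\ \rho<\eps,\\
\eps^{-2}(m-s)/m, & m\ge\eps^{-2},\ \rho\ge\eps.
\end{cases}
\]
\end{theorem}

\begin{remark}[Meaning of the two-sided estimates]
Here, as in the proofs of \cite{MNSWZ}, the symbol $\asymp$ describes the cost
of the selected parameters. It is not a lower bound over all parameters that
achieve the accuracy, and that stronger reading would be false. Indeed,
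\eqref{eq:mse} below shows that for EM a stepsize
$h\asymp\min(1,\eps\sqrt m)$ is enough. This divides the cost in
Theorem~\ref{thm:em} by a factor of order $\min(\eps^{-1},\sqrt m)$.
\end{remark}

\section{Theoretical analysis and proofs}\label{sec:proofs}

\subsection{Properties of the exact solution}

We need one standard fact about \eqref{eq:sde}; for gradient drifts, compare
\cite[Proposition 1]{DM}.

\begin{lemma}\label{lem:pi}
Under Assumptions \ref{ass:lip} and \ref{ass:diss}, the drift $a$ has a zero
$x_*$ with $|x_*|\le|a(0)|/K$, equation \eqref{eq:sde} has a unique invariant
probability measure $\pi$, and
\[
\int|x-x_*|^2\,\pi(\mathrm{d}x)\le\frac{d\beta^2}{2K}.
\]
\end{lemma}

\begin{proof}
The map $x\mapsto x+KL^{-2}a(x)$ has Lipschitz constant at most
$(1-K^2/L^2)^{1/2}<1$. Its fixed point $x_*$ is a zero of $a$, and
dissipativity gives $K|x_*|^2\le\langle x_*,a(0)\rangle$.

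Dissipativity also gives $|X_t^x-X_t^y|\le e^{-Kt}|x-y|$ for the solutions
started at $x$ and $y$ and driven by the same $W$. So the process is Feller
and has at most one invariant probability measure. By It\^o's formula,
$v(t)=\|X_t^{x_*}-x_*\|^2$ satisfies $v'\le-2Kv+d\beta^2$ and $v(0)=0$, whence
$v\le d\beta^2/(2K)$. The measures
$T^{-1}\int_0^T\operatorname{Law}(X_t^{x_*})\dd t$ therefore have a weak limit
point as $T\to\infty$, and it obeys the same second-moment bound. For a Feller
process every such limit point is invariant, by the Krylov--Bogolyubov theorem
\cite[Section 3.1]{DPZ}.
\end{proof}

From now on $X$ is the solution of \eqref{eq:sde} with $X_0\sim\pi$
independent of $(Y_0,W,(S_k)_k)$. Since $X_t\sim\pi$,
$|a(x)|\le L|x-x_*|$ and $\beta\le1$, we have for all $t\ge0$
\begin{equation}\label{eq:stat}
\|X_t-x_*\|\lesssim\beta,\qquad \|a(X_t)\|\lesssim\beta,\qquad
\|X_t\|\lesssim1 .
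\end{equation}

\subsection{Analysis of SGLD}

On the time grid, $X$ follows the SGLD update up to a defect $\zeta_k$:
\begin{gather}
X_{t_{k+1}}=X_{t_k}+h\hat b_k(X_{t_k})+\beta(W_{t_{k+1}}-W_{t_k})+h\zeta_k,
\label{eq:perturbed}\\
\zeta_k=\frac1h\int_{t_k}^{t_{k+1}}a(X_t)\dd t-\hat b_k(X_{t_k}).\notag
\end{gather}
The defect does not involve the chain $Y$, so \eqref{eq:stat} is all we need
to control it. Let $\E_k$ denote conditional expectation given the
$\sigma$-algebra $\mathcal F_k$ generated by $X_0$, $Y_0$, $(W_t)_{t\le t_k}$
and $S_0,\dots,S_{k-1}$.

\begin{lemma}\label{lem:defect}
Under Assumptions \ref{ass:lip}--\ref{ass:smooth}, for $h\le1$ and $k\ge0$,
\[
\|\E_k\zeta_k\|\lesssim\beta h,\qquad \|\zeta_k\|^2\lesssim\beta^2h+\rho .
\]
\end{lemma}

\begin{proof}
Write $x=X_{t_k}$ and $w_t=W_t-W_{t_k}$ for $t\in[t_k,t_{k+1}]$. Then $X_t$
differs from $x+\beta w_t$ by $\int_{t_k}^ta(X_u)\dd u$. The Lipschitz bound
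and \eqref{eq:taylor} with $z=\beta w_t$ give
\[
a(X_t)=a(x)+\beta\nabla a(x)w_t+r_t,\qquad
|r_t|\le L\int_{t_k}^t|a(X_u)|\dd u+M\beta^2|w_t|^2 .
\]
By \eqref{eq:stat} and $\E|w_t|^4\lesssim h^2$, we have
$\|r_t\|\lesssim\beta h$. Now
\[
\zeta_k=\bigl(a(x)-\hat b_k(x)\bigr)
+\frac\beta h\int_{t_k}^{t_{k+1}}\nabla a(x)w_t\dd t
+\frac1h\int_{t_k}^{t_{k+1}}r_t\dd t .
\]
The first two terms have conditional mean zero, and the third has norm
$\lesssim\beta h$. This proves the first claim. The second term has norm at
most $L\beta\sqrt{dh}$, so it remains to show that
\begin{equation}\label{eq:batch}
\|a(x)-\hat b_k(x)\|^2\lesssim\rho .
\end{equation}
This is trivial if $s=m$, so let $s<m$. The vectors $v_i=b_i(x)-a(x)$ sum to
zero, and for $i\ne j$ the event $\{i\in S_k,\ j\notin S_k\}$ has probability
$p=\frac{s(m-s)}{m(m-1)}\le 2s^2\rho/m$. Hence
\[
\E_k\Bigl|\sum_{i\in S_k}v_i\Bigr|^2
=-\E_k\sum_{i\in S_k,\,j\notin S_k}\langle v_i,v_j\rangle
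=-p\sum_{i\ne j}\langle v_i,v_j\rangle
=p\sum_{i}|v_i|^2 .
\]
Since $\sum_i|v_i|^2\le\sum_i|b_i(x)|^2\le2m(B^2+L^2|x|^2)$, dividing by $s^2$
and using \eqref{eq:stat} yields \eqref{eq:batch}.
\end{proof}

\begin{proposition}\label{prop:error}
Under Assumptions \ref{ass:lip}--\ref{ass:smooth}, for $h\le h_0$ and $k\ge0$,
\begin{equation}\label{eq:error}
\|X_{t_k}-Y_k\|^2\lesssim e^{-Kkh}+\beta^2h^2+\rho h .
\end{equation}
\end{proposition}

\begin{proof}
Put $e_k=X_{t_k}-Y_k$ and $D_k=\hat b_k(X_{t_k})-\hat b_k(Y_k)$. Subtracting
\eqref{eq:sgld} from \eqref{eq:perturbed} gives $e_{k+1}=e_k+h(D_k+\zeta_k)$.
For every mini-batch we have $\langle e_k,D_k\rangle\le-K|e_k|^2$ and
$|D_k|\le L|e_k|$. As $e_k$ is $\mathcal F_k$-measurable, expanding the square
yields
\[
\|e_{k+1}\|^2\le(1-2Kh+2L^2h^2)\|e_k\|^2
+2h\,\E\langle e_k,\E_k\zeta_k\rangle+2h^2\|\zeta_k\|^2 .
\]
Using $2L^2h\le K/2$ and
$2\langle u,v\rangle\le\frac K2|u|^2+\frac2K|v|^2$, we obtain
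\begin{equation}\label{eq:recursion}
\|e_{k+1}\|^2\le(1-Kh)\|e_k\|^2
+2h\bigl(K^{-1}\|\E_k\zeta_k\|^2+h\|\zeta_k\|^2\bigr).
\end{equation}
The last bracket is $\lesssim\beta^2h^2+\rho h$ by Lemma~\ref{lem:defect}.
Since $\|e_0\|\lesssim1$ and $0<Kh\le\frac14$, summing the geometric series
gives \eqref{eq:error}.
\end{proof}

\subsection{Proofs of the cost results}

\begin{proof}[Proof of Theorems \ref{thm:em} and \ref{thm:sgld}]
Take $N$ independent copies $(X^j,Y^j)$ of the pair $(X,Y)$ and write
\[
\widehat\pi_{k,N}(f)-\pi(f)
=\frac1N\sum_{j=1}^N\bigl(f(Y_k^j)-f(X_{t_k}^j)\bigr)
+\frac1N\sum_{j=1}^N\bigl(f(X_{t_k}^j)-\pi(f)\bigr).
\]
The first average has norm at most $L_f\|X_{t_k}-Y_k\|$. The terms of the
second are independent and centred, with variance at most
$\|f(X_0)-f(x_*)\|^2\lesssim\beta^2$. By Proposition~\ref{prop:error} and
$\beta^2=1/m$, there is thus a constant $1\le C\lesssim1$ such that, for all
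$h\le h_0$ and all $k,N$,
\begin{equation}\label{eq:mse}
\E|\widehat\pi_{k,N}(f)-\pi(f)|^2
\le\frac C4\Bigl(e^{-Kkh}+\frac{h^2}{m}+\rho h+\frac1{mN}\Bigr).
\end{equation}
Choose
\begin{equation}\label{eq:choice}
N=\Bigl\lceil\frac{C}{\eps^2m}\Bigr\rceil,\qquad
\frac1h=\frac{C}{h_0}\max\bigl(\eps^{-1},\eps^{-2}\rho\bigr),\qquad
k=\Bigl\lceil\frac{\log(C\eps^{-2})}{Kh}\Bigr\rceil .
\end{equation}
Then $h\le h_0$, and each of the four terms in the bracket of \eqref{eq:mse}
is at most $\eps^2/C$. So the mean square error is at most $\eps^2$. Moreover
$N\asymp\max(\eps^{-2}m^{-1},1)$ and $k\asymp h^{-1}\log(\eps^{-1})$, so the
cost $Nks$ satisfies \eqref{eq:cost}. The two maxima there switch at
$m=\eps^{-2}$ and at $\rho=\eps$, which gives the four regimes.
Theorem~\ref{thm:em} is the case $s=m$, in which $\rho=0$.
\end{proof}

\appendix

\section{Removing Assumption \ref{ass:smooth}}\label{app:smooth}

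The cost theorems ask only for one good stepsize of the right order. Such a
stepsize can be found by averaging, although it is then no longer explicit.
Subtracting a corrector from the error follows \cite{PeW}, where gradient
drifts are treated for every small stepsize. Averaging over dilations of a
grid is known from numerical integration \cite{KN}.

\begin{proposition}
Theorems \ref{thm:em} and \ref{thm:sgld} hold under Assumptions \ref{ass:lip}
and \ref{ass:diss} alone.
\end{proposition}

\begin{proof}
It suffices to find, for each $0<\eta\le h_0/2$, some $h\in[\eta,2\eta]$ for
which \eqref{eq:error} holds for all $k$. The stepsize in \eqref{eq:choice}
then has to be reduced by a factor of at most two, with $k$ adjusted
accordingly.

Let $Q_0=0$ and
\[
Q_{k+1}=(1-h)Q_k+\int_{t_k}^{t_{k+1}}\bigl(a(X_t)-a(X_{t_k})\bigr)\dd t .
\]
The adapted sequence $X_{t_k}-Q_k$ satisfies \eqref{eq:perturbed} with defect
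$a(X_{t_k})+Q_k-\hat b_k(X_{t_k}-Q_k)$. This differs by at most $(L+1)|Q_k|$
from $a(X_{t_k})-\hat b_k(X_{t_k})$, which has conditional mean zero. The
proofs of \eqref{eq:batch} and \eqref{eq:recursion} did not use
Assumption~\ref{ass:smooth}. Applying \eqref{eq:recursion} to
$X_{t_k}-Q_k-Y_k$ therefore gives
\begin{equation}\label{eq:withQ}
\|X_{t_k}-Y_k\|^2\lesssim e^{-Kkh}+\rho h+\sup_j\|Q_j\|^2 .
\end{equation}

The process $a(X_t)$ is stationary and $L^2$-continuous. By Bochner's theorem
there is a finite positive measure $\mu$ on $\R$ with
$\E\langle a(X_t),a(X_u)\rangle
=\int e^{\mathrm{i}\omega(t-u)}\mu(\mathrm{d}\omega)$.
By \eqref{eq:sde} and \eqref{eq:stat}, we have $\mu(\R)\lesssim\beta^2$ and,
for $0\le t\le1$,
\[
2\int(1-\cos\omega t)\,\mu(\mathrm{d}\omega)
=\|a(X_t)-a(X_0)\|^2\le L^2\|X_t-X_0\|^2\lesssim\beta^2t .
\]
If $|\omega|>1/\eta$, the mean of $1-\cos\omega t$ over $t\in[0,2\eta]$ is at
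least $\frac12$. Hence $\mu(|\omega|>1/\eta)\lesssim\beta^2\eta$.

Solving the recursion for $Q_k$ and summing a geometric series, we find for
$h\in[\eta,2\eta]$
\begin{align*}
\|Q_k\|^2
&=\int\biggl|\frac{e^{\mathrm{i}\omega kh}-(1-h)^k}
{e^{\mathrm{i}\omega h}-(1-h)}
\int_0^h(e^{\mathrm{i}\omega t}-1)\dd t\biggr|^2\mu(\mathrm{d}\omega)\\
&\lesssim\int\frac{\eta^2\min(\omega^2\eta^2,1)}{\eta^2+\sin^2(\omega h/2)}
\,\mu(\mathrm{d}\omega)=:\Phi(h),
\end{align*}
because
$|e^{\mathrm{i}\omega h}-(1-h)|^2=h^2+4(1-h)\sin^2(\omega h/2)$ and
$h\le\frac12$.

If $|\omega|\le1/\eta$, then $|\sin(\omega h/2)|\ge|\omega|\eta/4$, so the
last integrand is $\lesssim\eta^2$. If $|\omega|>1/\eta$, then $\omega h/2$
sweeps an interval of length at least $\frac12$ as $h$ runs over
$[\eta,2\eta]$. The integral of $(\eta^2+\sin^2\theta)^{-1}$ over one period
is $\lesssim1/\eta$, so in this case the integrand has mean $\lesssim\eta$
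over $h$. Consequently
\[
\frac1\eta\int_\eta^{2\eta}\Phi(h)\dd h
\lesssim\eta^2\mu(\R)+\eta\,\mu(|\omega|>1/\eta)\lesssim\beta^2\eta^2 .
\]
Some $h\in[\eta,2\eta]$ thus satisfies $\Phi(h)\lesssim\beta^2h^2$, and for
this $h$ the bound \eqref{eq:withQ} implies \eqref{eq:error}.
\end{proof}

\end{document}
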